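# THE EXPONENTIAL COST OF CHOOSING WHAT TO OBSERVE IN POMDPS WITH PARTIAL ONLINE STATE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a POMDP with partial online state information, the agent inspects $\tilde d$ of the $d$ sub-states at each step. With $A$ actions and horizon $H$, learning an $\epsilon$-optimal policy is known to require $\Omega(A^{H-1}/\epsilon^2)$ episodes. We raise this bound to $\Omega((AQ)^{H-1}/\epsilon^2)$, where $Q=\binom d{\tilde d}$, whenever sub-states take at least four values. The base $AQ$ is optimal. For fixed $A,d$ and large enough alphabets and horizons, we show that the minimax sample complexity with $S$ states is $S^2H(AQ)^H/\epsilon^2$ up to one logarithm. Binary sub-states behave differently: the base is $AQ$ if and only if $3\tilde d+2\le2d$, and it is $A$ if and only if exactly one bit is left unqueried.

## 1 INTRODUCTION

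Partially observable Markov decision processes (POMDPs) describe agents that act without seeing the whole state. Learning them can take exponentially many episodes (Krishnamurthy et al., 2016). Polynomial guarantees are known under additional structure, such as revealing observations (Liu et al., 2022) or states disclosed in hindsight (Lee et al., 2023).

Shi et al. (2023) introduced **partial online state information (OSI)**. The state is a vector, and the agent chooses which coordinates to inspect, as a radio chooses which channels to probe. Their main theorem gives a lower bound of $\Omega(A^{H-1}/\epsilon^2)$ episodes for every $\tilde d<d$. (An early version writes $A^H$; its proof and the revised statement give $A^{H-1}$.)

Queries are useless in their hard instances, so their bound does not depend on the number $Q$ of possible queries. General POMDP methods treat a query as part of the action and pay $(AQ)^H$ (Kearns et al., 1999; Even-Dar et al., 2005). To our knowledge, this exponential gap has not been narrowed. Appendix A discusses further related work. We ask:

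**Must a learner search over query sequences as well as action sequences? If so, when?**

**Our Contributions:**

**First,** Theorem 1 improves the known **lower bound** by a factor $Q^{H-1}$. For ten binary channels with five probed per step, this factor is $252^{H-1}$. Exponential hardness persists even with a single action.

**Second,** Theorems 2 and 3 give the **minimax rate** for large alphabets. For fixed $A$ and $d$, it is tight in $S$, $H$ and $\epsilon$ up to a factor $\ln(H/\epsilon)$.

**Third,** Theorem 4 gives a **new algorithm** for binary sub-states. It beats $(AQ)^H$ exponentially in every binary case where our lower bound does not have base $AQ$. Corollary 1 then identifies exactly when each of the two bases $A$ and $AQ$ is correct.

## 2 Problem Formulation

### 2.1 The Episodic POMDP with Partial OSI

The state space is $\Sigma^d$, where $|\Sigma|=q\ge2$. Fix $1\le\tilde d<d$ and write
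$$S=q^d,\qquad Q=\binom d{\tilde d},\qquad m=d-\tilde d.$$
An episode starts from $x_1\sim\Delta_1$. At step $h$, the agent chooses a query $I_h\subset[d]$ of size $\tilde d$ and sees $x_{h,I_h}$. It then takes one of $A$ actions $a_h$ and receives a known reward $r_h(I_h,x_{h,I_h},a_h)\in[0,1]$. For $h<H$, the next state is drawn from $\mathbb P_h(\cdot\mid x_h,a_h)$. The model $\theta=(\Delta_1,\mathbb P)$ is arbitrary and unknown.

A *transcript* lists the queries, observations and actions. A policy may be randomized and may depend on the transcript so far. Its value $V^\pi$ is its expected total reward.

### 2.2 Performance Metric

Let $N^*=N^*(H,\epsilon)$ be the least $K$ such that, for every reward function, some learner using $K$ episodes returns an $\epsilon$-optimal policy with probability at least $2/3$ in every model. Unless stated otherwise, $A\ge2$, $H\ge4$ and $0<\epsilon\le1/8$.

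For fixed $(A,q,d,\tilde d)$, the **base** $b^*$ is the infimum of all $b$ for which $N^*=O(b^H\epsilon^{-2}\ln^2(1/\epsilon))$ uniformly in $H$ and $\epsilon$.

## 3 The Cost of Choosing Queries: A Stronger Lower Bound

For $0\le\nu\le\tilde d$, put $Q_\nu=\binom d\nu/\binom{\tilde d}\nu$. This increases strictly from $Q_0=1$ to $Q_{\tilde d}=Q$.

**Theorem 1.** ***(Hardness of joint query and action search)*** *There is an absolute constant $c>0$ such that the following hold.*

*(a) If $q\ge4$, or if $q=3$ and $\epsilon\le6^{-dH}/8$, then*
$$N^*\ge c\,(AQ)^{H-1}/\epsilon^2 .$$

*(b) For every $q\ge2$, with $\nu=\min\{\tilde d,2m-2\}$,*
$$N^*\ge c\,(AQ_\nu)^{H-1}/\epsilon^2 .$$
*In particular, the bound in (a) holds for every alphabet when $3\tilde d+2\le2d$.*

**Remark 1.** *Queries alone cause exponential hardness. If $A=1$, $q\ge4$ and $\epsilon\le1/(2d)$, then $N^*\ge cQ^{H-1}/(d\epsilon)^2$.*

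### 3.1 Key Proof Ideas for Theorem 1

**Idea I (Two hidden signs per state):** Each state carries an incoming sign and an outgoing sign. No query reveals anything about either one. Their product is visible to one secret query and to no other.

**Idea II (Transitions that pass the sign on):** A secret action copies the outgoing sign into the incoming sign of the next state. The last sign is therefore the product of $H-1$ observed signs. One wrong query or action makes it independent of everything seen.

**Idea III (A reward for knowing the last sign):** The final reward is biased in the direction of the last sign. The agent gains only by accepting this bias when it is positive, which requires every secret query and action.

The complete proof is in Appendix B.

## 4 Optimality under Large Alphabets

The following upper bound applies the random trajectory method of Kearns et al. (1999) to a net of models. The argument is standard, and we include it to fix the polynomial factor.

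**Theorem 2.** ***(Upper bound)*** *For an absolute constant $C$ and all $q,d,\tilde d$,*
$$N^*\le C\,S^2H(AQ)^H\ln(H/\epsilon)/\epsilon^2 .$$

The factor $S^2H$ comes from a union bound, but it cannot be removed.

**Theorem 3.** ***(Matching lower bound)*** *Let $L=\lceil d/\tilde d\rceil$. If $q\ge(2Ad)^3$ and $H\ge6L\log_2S$, then for an absolute constant $c>0$,*
$$N^*\ge\frac{c}{64^dL\,(AQ)^{2L+2}}\cdot\frac{S^2H(AQ)^H}{\epsilon^2}.$$

To prove this, we multiply the hidden sign by entries of many unknown tables. Even the correct queries and actions then look unrewarding until many samples have been collected. The difficulty is that a learner can choose what to try according to which table entries have appeared. We control this adaptivity with hypercontractivity. The proofs are in Appendices C and D.

## 5 Faster Learning under Binary Sub-States

Let $\Sigma=\{\pm1\}$, and set $x_{H+1}=x_H$. We treat two cases:

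- **Case (a):** $m=1$.
- **Case (b):** $3\tilde d+2>2d$, or equivalently $3m-2<d$.

A **test** $T$ on $[s,t)$ is a policy for steps $s,\dots,t-1$, starting with no memory, together with an output in $[-1,1]$ determined by its transcript. In a given model we identify it with the matrix
$$T(x,y)=\mathbb E[\text{output}\cdot\mathbf 1\{x_t=y\}\mid x_s=x].$$
Running tests in sequence and multiplying their outputs multiplies the matrices. Let $\pi_T(\tau)$ be the product of the probabilities that the policy assigns to the queries and actions of a transcript $\tau$.

A **prefix** at $t$ is a test on $[1,t)$, identified with the row vector $\Delta_1T$. A **suffix** at $t$ is a test on $[t,H+1)$, identified with the column vector $T\mathbf 1$. For a prefix $\alpha$ and a suffix $\beta$ at the same time, $\alpha\beta$ is the expected product of their outputs.

**Idea-I (Keep a library):** For each $t\le H+1$, we store a list $F_t$ of $S$ prefixes and a list $G_t$ of $S$ suffixes. Fix an integer $\ell\ge1$. A prefix at $t$ is **simple** if, for some $s\in[t-\ell,t]$, its policy on $[1,s)$ is that of a member of $F_s$. A suffix at $t$ is simple if, for some $s\in[t,t+\ell]$, its policy on $[s,H+1)$ is that of a member of $G_s$. Outputs are unrestricted.

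**Idea-II (Explore only cheap extensions):** Every test of length at most $3\ell$ is a **bridge**. Longer bridges depend on the case.

- In case (a), let $\ell=\lceil H^{2/3}\rceil$. A longer test is a bridge if it always makes at most $2\ell$ queries other than the *standard query* $\{2,\dots,d\}$.
- In case (b), assume $H\ge16$ and let $\ell=\lfloor H/16\rfloor$ and $j=\lfloor\ell/n\rfloor$. The integer $n$ depends only on $d$ and is chosen in Appendix E. A longer test is a bridge if $\pi_T\le n^{-j}$ everywhere.

If $\alpha,\beta$ are simple and $T$ is a bridge, we call $\alpha T$ and $T\beta$ **cheap**. In particular, simple tests and library members are cheap.

For a parameter $\delta\in(0,1)$, let $\Phi_\theta(F,G)$ be the largest absolute value of a minor of $(fg/\delta)_{f\in F,g\in G}$ in model $\theta$. The empty minor counts as $1$.

**Algorithm 1** Library Search

```
Initialize all lists F_t, G_t arbitrarily.
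repeat
  Step-1: From fresh episodes, fit a model θ̂ that predicts αβ within
          ζ = δ/(4S²) for every cheap prefix α and cheap suffix β.
  Step-2: If, at some t, lists F, G of S cheap prefixes and suffixes
          have Φ(F,G) > 2Φ(F_t,G_t) in θ̂, replace (F_t,G_t) by (F,G).
          Otherwise return an optimal policy of θ̂.
```

**Theorem 4.** ***(Sample complexity)*** *Let $q=2$. There are $C_d,c_d>0$, depending only on $d$, such that:*

*(a) If $\tilde d=d-1$, then $N^*\le A^{H+1}e^{C_dH^{2/3}\ln H}\,\epsilon^{-2}\ln^2(1/\epsilon)$.*

*(b) If $3\tilde d+2>2d$, then $N^*\le C_dA\,(AQ)^He^{-c_dH}\,\epsilon^{-2}\ln^2(1/\epsilon)$.*

The proof is in Appendix E. Theorems 1, 2 and 4 give the following classification. For $q=3$, we take $\epsilon=6^{-dH}/8$, so that $\ln^2(1/\epsilon)$ is polynomial in $H$.

**Corollary 1.** ***(The optimal base)***

| Regime | Base |
|---|---|
| $q\ge3$, or $3\tilde d+2\le2d$ | $b^*=AQ$ |
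| $q=2$, $3\tilde d+2>2d$ and $\tilde d\le d-2$ | $A<AQ_{2m-2}\le b^*<AQ$ |
| $q=2$ and $\tilde d=d-1$ | $b^*=A$ |

## 6 Discussion and Conclusion

The base $A$ in the bound of Shi et al. (2023) is optimal only when a single bit is hidden. Outside the binary range $3\tilde d+2>2d$, queries contribute to the base exactly as actions do, although they never affect the state.

Three questions remain open. We do not determine the base in the middle row of Corollary 1. For $q=3$ and $3\tilde d+2>2d$, our proof of the base $AQ$ needs exponentially small $\epsilon$. Finally, the polynomial factor for small alphabets is unknown. All our upper bounds concern samples, and we make no claim about running time.

## A More Related Work

Our hard instances build on the combination lock of Krishnamurthy et al. (2016), the indistinguishable groups of states of Shi et al. (2023), and the noisy-parity hidden Markov model of Mossel and Roch (2005). The new requirement is that the query choices themselves form a lock. Chen et al. (2023) used second-moment arguments for mixtures to prove lower bounds for revealing POMDPs. We combine this method with the level-$k$ argument of Boolean analysis (O'Donnell, 2014).

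Algorithm 1 draws on observation tables (Angluin, 1987), maximal-volume approximation (Goreinov and Tyrtyshnikov, 2001) and barycentric spanners (Awerbuch and Kleinberg, 2008). Related algorithms learn hidden Markov models from conditional samples (Kakade et al., 2023; Liu and Moitra, 2024), which are unavailable here.

Gao et al. (2025) obtain polynomial bounds when a measurement action makes the model revealing. The recent exponential lower bound of Jajoo (2026) concerns evaluation from logged data rather than interactive learning.

## B Proof of Theorem 1

### B.1 The State Representation

A **$(\nu,\lambda)$-relay** consists of a law $\mu$ on $\Sigma^d$ and, for each $\nu$-set $J\subset[d]$, functions $u_J,w_J:\Sigma^d\to[-1,1]$ and $\psi_J:\Sigma^J\to\{\pm1\}$. For every query $I$, we require
$$\mathbb E_\mu[u_J\mid x_I]=\mathbb E_\mu[w_J\mid x_I]=0,\qquad \mathbb E_\mu[u_Jw_J\mid x_I]=\lambda\,\psi_J(x_J)\mathbf 1\{J\subseteq I\}.\tag{1}$$

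**Lemma 1.** *There is a $(\tilde d,1)$-relay for $q\ge4$, a $(\tilde d,\lambda)$-relay with $\lambda\ge6^{-d}$ for $q=3$, and a $(\min\{\tilde d,2m-2\},1)$-relay for $q\ge2$. In each, $\psi_\emptyset=1$, and $\psi_J$ has mean zero for $J\ne\emptyset$.*

*Proof.* Suppose that $\alpha,\beta:\Sigma\to[-1,1]$ satisfy $\mathbb E\alpha=\mathbb E\beta=\mathbb E\alpha\beta=0$ under a law $\mu_0$, and that $|\alpha\beta|$ is a positive constant on its support. Put $\mu=\mu_0^{\otimes d}$ and, for $|J|=\tilde d$,
$$u_J=\prod_{i=1}^d\alpha(x_i),\qquad w_J=\prod_{i\in J}\beta(x_i)\prod_{i\notin J}\alpha(x_i).$$
Every query misses a coordinate, and every query other than $J$ misses a coordinate of $J$. So (1) holds with $\psi_J=\prod_{i\in J}\operatorname{sign}(\alpha\beta)(x_i)$ and $\lambda=|\alpha\beta|^{\tilde d}(\mathbb E\alpha^2)^m$.

For $q\ge4$, let $\alpha,\beta$ be independent uniform signs. For $q=3$, put $s=\sqrt2-1$ and take
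$$\mu_0=(\tfrac12,\tfrac14,\tfrac14),\qquad\alpha=(s,s^2,-1),\qquad\beta=(s,-1,s^2).$$
Since $s^2+2s=1$, the three means vanish. Also $|\alpha\beta|=s^2>1/6$ and $\mathbb E\alpha^2\ge1/4$.

For the last claim, let $\mu$ be uniform on $\{\pm1\}^d$ and write $\chi_U=\prod_{i\in U}x_i$. Partition $J$ into $J',J''$, each of size at most $m-1$. Take $u_J=\chi_{[d]\setminus J'}$ and $w_J=\chi_{[d]\setminus J''}$. Both have degree greater than $\tilde d$, and their product is $\psi_J=\chi_J$. □

### B.2 The Transitions and Rewards

Fix a relay and set $\gamma=8\epsilon$. The hypotheses give $\gamma\le\lambda^{H-1}$. A **key** is a sequence $\kappa=(J_h,a_h^*)_{h<H}$. Write $e_h=\mathbf 1\{a_h=a_h^*\}$ and define
$$\Delta_1=\mu\,(1+u_{J_1}),\qquad \mathbb P_h(x'\mid x,a_h)=\mu(x')\bigl(1+e_hw_{J_h}(x)u_{J_{h+1}}(x')\bigr)\quad(h\le H-2).\tag{2}$$
These are probability laws by (1).

After step $H-1$, draw a sign $Y$ with mean $\gamma\lambda^{1-H}e_{H-1}w_{J_{H-1}}(x_{H-1})$. Fix two symbols, called good and bad. All coordinates of $x_H$ are good if $Y=1$, and all are bad otherwise. The only reward is at step $H$, and it is $1$ if a queried coordinate is good.

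In the **null model** $P_0$, the states $x_1,\dots,x_{H-1}$ are independent with law $\mu$, and $Y$ is an independent uniform sign.

An episode **hits** $\kappa$ if $J_h\subseteq I_h$ and $a_h=a_h^*$ for all $h<H$. Every episode hits a fraction $1/M$ of the keys, where $M=(AQ_\nu)^{H-1}\ge8$. On a hit, the agent observes $\Psi=\prod_{h<H}\psi_{J_h}(x_{h,J_h})$.

**Lemma 2.** *Under any policy, the likelihood ratio of a transcript with respect to $P_0$ is $1+\gamma Y\Psi\mathbf 1\{\mathrm{hit}\}$.*

*Proof.* The policy's probabilities cancel, so we may fix the queries and actions. Write $u_h=u_{J_h}(x_h)$ and $w_h=w_{J_h}(x_h)$. The density of the state sequence with respect to $P_0$ is
$$(1+u_1)\prod_{h=1}^{H-2}(1+e_hw_hu_{h+1})\cdot(1+\gamma\lambda^{1-H}e_{H-1}w_{H-1}Y).$$
Expand this product and condition on the observations under $P_0$. The states remain independent. If a term takes the nonconstant part of exactly one of two neighboring factors, then it contains exactly one of $u_h,w_h$ for some $h$, and it vanishes by (1). Only the constant term and the full product remain. By (1), the latter contributes $\gamma Y\Psi\mathbf 1\{\mathrm{hit}\}$. □

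### B.3 Lower-Bounding the Number of Episodes

For use in Appendix D, we allow the more general likelihood ratio
$$1+\gamma Y\Psi G_g\mathbf 1\{\mathrm{hit}\}.\tag{3}$$
Here $g$ is a random model parameter. The sign $G_g$ is determined by $g$ and the first $H-1$ observations, and it is independent of $\Psi$ under $P_0$. For Theorem 1, $G_g=1$.

Fix $T>0$ and a key. Let $\sigma_i$ equal $\Psi$ if episode $i$ is among the first $\lfloor T\rfloor$ hits, and let $\sigma_i=0$ otherwise. Put
$$R_k(g)=\prod_{i\le k}(1+\gamma Y_i\sigma_iG_{g,i}),\qquad Z_k=\mathbb E_gR_k(g).$$
Under $P_0$, both $R_k(g)$ and $R_k(g)^2(1+\gamma^2)^{-\sum_{i\le k}\sigma_i^2}$ are martingales of mean one. Hence
$$\mathbb E_0R_k(g)^2\le e^{\gamma^2T}.\tag{4}$$

**Lemma 3.** *Suppose that a learner uses $K\le MT/20$ episodes and that $\mathbb E_0Z_K^2\le1.04$ for every key. Then it fails with probability greater than $1/3$ on some instance.*

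*Proof.* By (3),
$$V^\pi=\tfrac12+\tfrac\gamma2\,\mathbb E_0^\pi[\Psi G_g\mathbf 1\{\mathrm{hit}\}].$$
Consider the policy that follows the key, except that it plays $a_{H-1}^*$ only when $\Psi G_g=1$. Its value is at least $\frac12+\frac\gamma4=\frac12+2\epsilon$. So every $\epsilon$-optimal policy has $p_\kappa(\pi):=P_0^\pi(\text{hit }\kappa)\ge1/4$.

Let $E_\kappa$ be the event that the learner hits $\kappa$ at most $T$ times and returns a policy with $p_\kappa<1/4$. Applying Markov's inequality over a uniform key shows that some key satisfies
$$P_0(E_\kappa)\ge1-\frac K{MT}-\frac4M\ge0.45.$$
On $E_\kappa$, the likelihood ratio of the whole interaction, averaged over $g$, is $Z_K$. The average failure probability is therefore at least
$$\mathbb E_0[Z_K\mathbf 1_{E_\kappa}]\ge0.45-\tfrac12\sqrt{\mathbb E_0Z_K^2-1}\ge0.35.\qquad\square$$

Take $T=1/(30\gamma^2)$. By (4), $\mathbb E_0Z_K^2\le e^{1/30}<1.04$. Thus $N^*>M/(600\gamma^2)$, and Lemma 1 gives Theorem 1. □

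*Proof of Remark 1.* Let $z=(1,-1,0,\dots,0)$. Change $x_H$ so that it has a single good coordinate, located at $i$ with probability $(1+Yz_i)/d$. Reveal $Y$ after each episode, which only helps the learner. Lemma 2 is unchanged, and
$$V^\pi=\frac{\tilde d}d+\frac\gamma d\,\mathbb E_0^\pi\Bigl[\Psi\mathbf 1\{\mathrm{hit}\}\sum_{i\in I_H}z_i\Bigr].$$
The last sum lies in $\{0,\pm1\}$ and can be made equal to $\Psi$. With $\gamma=2d\epsilon$, an $\epsilon$-optimal policy therefore has $p_\kappa\ge1/2$. The rest of the argument applies with $M=Q^{H-1}\ge8$. □

## C Proof of Theorem 2

A model consists of at most $SAH$ probability vectors. Covering each within $\rho$ in $\ell_1$ gives a net $\mathcal N_\rho$ with
$$\ln|\mathcal N_\rho|\le S^2AH\ln(3/\rho).\tag{5}$$
Every model has a net point whose transcript law is within $H\rho$ in $\ell_1$ under every policy.

Take $\rho=\epsilon/(4H^2)$ and choose a deterministic optimal policy for each net point. One of these candidates is $\epsilon/2$-optimal in the true model.

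Explore with uniformly random queries and actions. For a candidate $\pi$, let $a_h^\pi$ be its prescribed action, and put
$$X_\pi=\sum_{h=1}^HQ^hA^{h-1}\,\mathbf 1\{I_1,a_1,\dots,I_h\text{ agree with }\pi\}\,r_h(I_h,x_{h,I_h},a_h^\pi).$$
Then $\mathbb EX_\pi=V^\pi$. With $W=Q^HA^{H-1}$, summing geometric series gives $0\le X_\pi\le2W$ and $(\mathbb EX_\pi^2)^{1/2}\le2\sqrt W$.

By Bernstein's inequality, $O(W\epsilon^{-2}\ln(6|\mathcal N_\rho|))$ episodes estimate all candidates within $\epsilon/4$ with probability at least $2/3$. The empirically best candidate is then $\epsilon$-optimal. □

## D Proof of Theorem 3

**Step 1 (Add a register).** Let $p$ be a power of two with $q/8<p\le q/4$, and use the alphabet $\{\pm1\}^2\times\mathbb F_p$. The first component carries the four-symbol relay. The second forms a register.

Put $B=\lfloor(H-1)/(2L)\rfloor$ and $n=p^{2d}$. Divide the first $2LB$ steps into runs of length $L$. Since $p\ge dL$, we can fix distinct points $z_{k,i}\in\mathbb F_p$ for $k\le L$ and $i\le d$.

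Each run draws a fresh uniform polynomial of degree less than $d$. At step $k$ of the run, register coordinate $i$ holds its value at $z_{k,i}$. At any remaining steps before $H$, the register is zero. The full register determines the polynomial, so this process is Markov. Any queries during a run reveal $L\tilde d\ge d$ values, which also determine the polynomial.

Let $\xi_b\in[n]$ encode the two polynomials of runs $2b-1$ and $2b$. Draw independent uniform tables $g_b:[n]\to\{\pm1\}$. In the transition between these two runs, replace $e_h$ in (2) by $e_hg_b(\xi_b)$. This factor depends only on the action and the two registers, so the result is a valid kernel.

In the null model, the register is independent of the relay states. Conditioning on it in the proof of Lemma 2 gives (3), with $G_g=G_g(\xi)=\prod_{b\le B}g_b(\xi_b)$.

**Step 2 (Bound the second moment).** Write $\widehat R(\xi)=\mathbb E_g[R(g)G_g(\xi)]$. Then
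$$Z_k-Z_{k-1}=\gamma Y_k\sigma_k\widehat R_{k-1}(\xi^k).$$
Under $P_0$, the value $\xi^k$ in episode $k$ is uniform and independent of earlier episodes. Using only $\sigma_k^2\le1$, we obtain
$$\mathbb E_0Z_k^2\le\mathbb E_0Z_{k-1}^2+\gamma^2n^{-B}\,\mathbb E_0\sum_\xi\widehat R_{k-1}(\xi)^2.\tag{6}$$

Hypercontractivity states that a polynomial $F$ of degree at most $B$ in independent uniform signs satisfies $\|F\|_r\le(r-1)^{B/2}\|F\|_2$ for $r\ge2$ (O'Donnell, 2014, Theorem 9.21). The functions $g\mapsto G_g(\xi)$ are distinct monomials of degree $B$. For $F=\sum_\xi\widehat R(\xi)G_g(\xi)$, Hölder's inequality and interpolation give
$$\|F\|_2^2=\mathbb E_g[RF]\le\|R\|_{r/(r-1)}\|F\|_r\le\|R\|_1^{1-2/r}\|R\|_2^{2/r}\,r^{B/2}\|F\|_2 .$$
Now $\|R_{k-1}\|_1=Z_{k-1}$. By Hölder's inequality under $P_0$, (4), and $\mathbb E_0Z_{k-1}^2\ge1$,
$$\mathbb E_0\sum_\xi\widehat R_{k-1}(\xi)^2\le r^Be^{2\gamma^2T/r}\,\mathbb E_0Z_{k-1}^2.$$
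Choose $T=rB/(2\gamma^2)$. Iterating (6) yields
$$\mathbb E_0Z_K^2\le\exp\bigl(K\gamma^2(er/n)^B\bigr).\tag{7}$$

**Step 3 (Choose the parameters).** Take $r=n/(4e(AQ)^{2L+1})$. Since $n\ge(Ad)^{6d}$ and $(AQ)^{2L+1}\le A^{3d}d^{5d}$, we have $r\ge2$.

The assumption on $H$ gives $B\ge H/(3L)\ge2\log_2S\ge2L$. Hence $r\le n\le2^B$ and $(2L+1)B\ge H-1$. It follows that $(er/n)^B\le4^{-B}/M$.

For $K\le MT/20$, the exponent in (7) is thus at most $rB4^{-B}/40\le1/40$. Lemma 3 gives $N^*>MrB/(40\gamma^2)$. Substituting $n\ge S^2/64^d$ and $B\ge H/(3L)$ proves the theorem. □

## E Proof of Theorem 4

We use the notation of Section 5. Here $C$ depends only on $d$ and may change between occurrences. It does not depend on $n$. In case (b), Theorem 2 covers $H<16$.

### E.1 Step-1: Fit the Model and Bound the Number of Rounds

Consider a cheap prefix followed by a cheap suffix. It uses the policy of some $f\in F_s$ before a time $s$, and that of some $g\in G_{s'}$ from a time $s'$ onward. Our exploration policy chooses $(s,s',f,g)$ uniformly and does the same. Between $s$ and $s'$, it takes uniform actions and chooses queries as follows.

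- In case (a), it picks a uniform query sequence with at most $8\ell$ nonstandard queries. Put $W=CH^2A^H(dH)^{8\ell}$.
- In case (b), it picks uniform queries. Put $W=CH^2(AQ)^Hn^{-j}$.

Every cheap concatenation $T$ then satisfies $\pi_T\le W\pi_{\rm explore}$. In case (b), this holds because either $T$ contains a long bridge, or $s'-s\le8\ell\le H/2$. In the latter event we use $n^j\le2^\ell\le(AQ)^{H/2}$. The importance-weighted output of $T$ is therefore unbiased, with absolute value and second moment at most $W$.

We implement Step-1 by minimum-distance estimation (Yatracos, 1985). Measure the distance between two models by their largest discrepancy on a cheap concatenation. Take the net (5) with $\rho=\zeta/(8H)$. For each pair of net points, choose a concatenation that attains their distance within $\zeta/8$. Estimate all these expectations within $\zeta/8$, and return a net point whose predictions are within $\zeta/4$ of every estimate.

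The net point nearest the true model $\theta$ qualifies. Any other qualifying point is within $5\zeta/8$ of it, and hence within $\zeta$ of $\theta$. By Bernstein's inequality, $CWAH\zeta^{-2}\ln(HR/\zeta)$ episodes make the failure probability at most $1/(3R)$, for any $R\ge1$.

On a successful fit, expand each perturbed determinant in complementary minors. This shows that $\Phi_\theta$ and $\Phi_{\hat\theta}$ differ on cheap lists by a factor of at most
$$\sum_i\binom Si^2i!\,(\zeta/\delta)^i\le e^{1/4}.$$
Each replacement therefore multiplies one value $\Phi_\theta(F_t,G_t)$ by at least $2e^{-1/2}>1.2$. These values lie in $[1,S!\,\delta^{-S}]$, so we may cap the number of rounds at $R=CH\ln(2/\delta)$. With probability at least $2/3$, all fits succeed and the algorithm stops. The number of episodes is at most
$$CWAH^2\delta^{-2}\ln^2(2H/\delta).\tag{8}$$
From now on, assume this event and fix the final library and $\hat\theta$.

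### E.2 Step-2: Expand Tests in the Library

At each time $t$, choose a minor attaining $\Phi_{\hat\theta}(F_t,G_t)$. It is nonzero. For a simple prefix $\alpha$, let $\bar\alpha$ be the combination of the minor's prefixes that agrees with $\alpha$, in $\hat\theta$, on the minor's suffixes. Define $\bar\beta$ symmetrically for a simple suffix. We use the same coefficients in both models. By Cramer's rule and the stopping condition, each coefficient has absolute value at most $2$.

Call $u=\alpha-\bar\alpha$ and $w=\beta-\bar\beta$ **residuals**. Each is a combination of simple tests with total absolute coefficient at most $2S+1$. In both models,
$$|u\beta'|\le3\delta\quad\text{and}\quad|\alpha'w|\le3\delta\qquad\text{for all cheap }\alpha',\beta'.\tag{9}$$
Indeed, in $\hat\theta$, the number $u\beta'/\delta$ is the ratio of the minor bordered by $(\alpha,\beta')$ to the chosen minor. The stopping condition bounds this ratio by $2$ in absolute value. If the bordered minor has order $S+1$, it vanishes by rank. Passing to $\theta$ costs at most $(2S+1)\zeta\le\delta$. The other inequality is symmetric.

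Let $\eta_k$ be the least number $\ge\delta$ that bounds $|uT\beta|$ and $|\alpha Tw|$ in both models, for all residuals $u,w$, all simple $\alpha,\beta$, and **all** tests $T$ of length at most $k\ell$. By (9), $\eta_3\le3\delta$. Our goal is to bound $\eta_k$ for larger $k$.

**Lemma 4.** *(i) A test can be split at any intermediate time into a sum of at most $2S^2$ products $T'T''$ of tests, simultaneously in both models.*

*(ii) Let $\alpha$ be a simple prefix at $s$, and let $T$ be a test on $[s,t)$ with $t-s\le k\ell$. There are coefficients $(c_f)_{f\in F_t}$ with $\sum|c_f|\le C^{k+1}$ such that, in both models and for every simple suffix $\beta$,*
$$\Bigl|\alpha T\beta-\sum_fc_f\,f\beta\Bigr|\le C^{k+1}\eta_k.$$

*Proof.* (i) Write $T=\sum_\tau T_\tau T''_\tau$. Here $T_\tau$ runs the first part and outputs the indicator of transcript $\tau$, while $T''_\tau$ is the continuation. The pairs of matrices of the $T''_\tau$ span a space of dimension at most $2S^2$. A maximum-volume basis chosen among them expresses every pair with coefficients in $[-1,1]$. Use these coefficients as outputs for the first part.

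(ii) Replace $\alpha$ by $\bar\alpha$, at a cost of at most $\eta_k$. If $s=t$, we are done. Otherwise split $T$ after $\min\{\ell,t-s\}$ steps. This produces at most $2S^3$ terms $(fT')T''$, with coefficients bounded by $2$. Each $fT'$ is simple, and each $T''$ has length at most $(k-1)\ell$. Induct on $k$. □

### E.3 Step-3: Change a Query between Two Residuals

Work in either model. Fix residuals $u$ at $s$ and $w$ at $s'$, and a deterministic test $T$ on $[s,s')$. Fix a step $t\in[s,s')$ with $t-s\le k\ell$ and $s'-t\le k\ell$.

For each transcript $\tau$ on $[s,t)$, put $u_\tau=uT_\tau$. Let $\mathcal V$ be the set of continuation vectors
$$v(x)=\sum_y\mathbb P_t(y\mid x,a)\,(T'w)(y),$$
where $a$ is an action and $T'$ is a deterministic test on $[t+1,s')$. This set is compact and symmetric, and $\|v\|_\infty\le2S+1$.

Let $\chi_U=\prod_{i\in U}x_i$ and $\chi=\chi_{[d]}$. Let $\mathcal P$ be the space of polynomials of degree at most $m-1$ on the cube. Inner products and $\ell_1$ norms use counting measure. Since $\chi\mathcal P$ is spanned by the $\chi_U$ with $|U|>\tilde d$, every vector $z$ satisfies
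$$\min_{p\in\mathcal P}\|z-\chi p\|_1\le\sum_{|U|\le\tilde d}|\langle z,\chi_U\rangle|.\tag{10}$$

**Lemma 5.** *Put $\eta=C^{k+1}\eta_k$, for a large enough $C$. There are $p_\tau,p_0,p_v\in\mathcal P$ and a positive function $\mu$ such that, with pointwise products,*
$$\text{(i) }\sum_\tau\|u_\tau-\chi p_\tau\|_1\le\eta,\qquad\text{(ii) }\sum_\tau|p_\tau|\le\mu+\chi p_0,\qquad\text{(iii) }\|\mu v-\chi p_v\|_\infty\le\eta\ \ (v\in\mathcal V).$$

*Proof.* For $|U|\le\tilde d$, the vector $\chi_U$ is a simple suffix at $t$: query a superset of $U$, then follow a member of $G_{t+1}$, and output $\chi_U(x_t)$. Using $\operatorname{sign}\langle u_\tau,\chi_U\rangle$ as the output on $[s,t)$ shows that $\sum_\tau|\langle u_\tau,\chi_U\rangle|\le\eta_k$. By (10), (i) holds with error $S\eta_k$.

Let $\alpha^+$ denote the prefix $\alpha$ with its output replaced by $1$. Then $|\alpha|\le\alpha^+$ pointwise, and $\alpha^+$ is simple whenever $\alpha$ is. Writing $u=\sum_ic_i\alpha_i$ with simple $\alpha_i$, we have
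$$\sum_\tau|u_\tau|\le z:=\sum_i|c_i|\,\alpha_i^+\sum_\tau T_\tau.$$
By Lemma 4(ii) and (10), $z$ is within $C^{k+1}\eta_k$ of $\sum_{f\in F_t}c_ff+\chi p_0$, for some $p_0\in\mathcal P$ and coefficients with $\sum|c_f|\le C^{k+1}$. Thus (ii) holds with
$$\mu=C^{k+1}\Bigl(\eta_k+\sum_{f\in F_t}f^+\Bigr).$$

Finally, for $|U|\le\tilde d$, the sum $\sum_xf^+(x)\chi_U(x)v(x)$ equals $f^+T''w$ for a test $T''$ on $[t,s')$. Its absolute value is at most $\eta_k$. Applying (10) to $\mu v$ and enlarging $C$ gives (iii). □

Consider any test $\tilde T$ that follows the policy of $T$ before $t$. Suppose that after $\tau$ it queries $I_\tau$, and that on observing $o$ it continues according to $v_{\tau,o}\in\mathcal V$. All such choices are allowed. By (i),
$$\Bigl|u\tilde Tw-\sum_{\tau,x}\chi(x)p_\tau(x)\,v_{\tau,x_{I_\tau}}(x)\Bigr|\le C\eta.\tag{11}$$

**Lemma 6.** *There is a deterministic test $T^\circ$, following the policy of $T$ before $t$, with the following property.*

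*In case (a), it makes the standard query at $t$, and $uTw\le uT^\circ w+C\eta$.*

*In case (b), its query at $t$ always differs from that of $T$, and $uTw\le C\,uT^\circ w+C\eta$.*

*Proof for case (a).* Here $\mathcal P$ consists of constants. Put $c=\sum_\tau|p_\tau|$ and $\omega(x)=\max_{v\in\mathcal V}|v(x)|$. By (11),
$$uTw\le c\sum_x\omega(x)+C\eta.$$

The standard query reveals a pair $\{x,y\}$ with $\chi(x)=-\chi(y)$. Label it so that $\mu(x)\ge\mu(y)$. Adding (ii) at the two points gives $c\le\mu(x)$. Adding (iii) gives
$$|\mu(x)v(x)+\mu(y)v(y)|\le2\eta\qquad(v\in\mathcal V).$$
Choose $v$ with $\chi(y)v(y)=\omega(y)$. Then
$$\mu(x)\chi(x)v(x)\ge\mu(y)\omega(y)-2\eta\ge\mu(x)\omega(x)-4\eta.$$
Hence $c\,(\omega(x)-\chi(x)v(x))\le4\eta$. On observing this pair after $\tau$, let $T^\circ$ continue with $\operatorname{sign}(p_\tau)v$. By (11), $uT^\circ w\ge c\sum_x\omega(x)-C\eta$. □

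*Proof for case (b).* Hoffman's bound (1952) states that, for a fixed matrix $D$, every vector $p$ with $Dp\ge-\eta\mathbf 1$ is within $C_D\eta$ of the cone $\{p:Dp\ge0\}$. By (iii), $\operatorname{sign}(v)\chi p_v\ge-\eta$. There are finitely many sign patterns, so we may change each $p_v$ within $\mathcal P$ to arrange that
$$v\chi p_v\ge0,\qquad\|\mu v-\chi p_v\|_\infty\le C\eta.\tag{12}$$

Choose $v_\tau\in\mathcal V$ to maximize $\|p_\tau v\|_1$, and put $z_\tau=\chi p_\tau v_\tau$. A query has at most $S$ outcomes, so (11) gives
$$uTw\le S\sum_\tau\|z_\tau\|_1+C\eta.\tag{13}$$

Let $X=\{x:\chi(x)p_0(x)>0\}$. Obtain $z'_\tau$ from $z_\tau$ by setting it to zero at each $x\notin X$ where $p_{v_\tau}(x)=0$. At such a point, (12) gives $|v_\tau(x)|\le C\eta/\mu(x)$. Outside $X$, (ii) gives $\sum_\tau|p_\tau|\le\mu$. Therefore
$$\sum_\tau\|z_\tau-z'_\tau\|_1\le C\eta.\tag{14}$$

Put $\varphi=p_\tau p_{v_\tau}$, and let $I=I_\tau$ be the query of $T$ after $\tau$. By (12), $z'_\tau$ belongs to the closed cone
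$$\mathcal K=\{z:\ z\varphi\ge0,\ \text{and }z=0\text{ on }\{\varphi=0\}\setminus X\}.$$
We claim that
$$\|z\|_1\le C\max_{|U|\le\tilde d,\ U\ne I}|\langle z,\chi_U\rangle|\qquad(z\in\mathcal K).\tag{15}$$

Suppose that the right side vanishes. Since $\deg\varphi\le2m-2<\tilde d$, we have $\langle z,\varphi\rangle=0$. Every term of this sum is nonnegative, so $z$ vanishes wherever $\varphi\ne0$. Thus $z$ is supported on $X$.

Moreover, $\chi z=a\chi_{[d]\setminus I}+p$ for some scalar $a$ and some $p\in\mathcal P$. Squaring shows that $z^2$ has degree at most $2m-1$. So $p_0z^2$ has degree at most $3m-2<d$, which implies
$$\sum_x\chi(x)p_0(x)z(x)^2=0.$$
Since $\chi p_0>0$ on $X$, we conclude that $z=0$. Compactness of the unit sphere of $\mathcal K$ now gives (15). The constant depends only on $d$, because there are finitely many triples $(\operatorname{sign}\varphi,X,I)$.

By (13)–(15), there are sets $U_\tau\ne I_\tau$, of size at most $\tilde d$, such that
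$$uTw\le C\sum_\tau|\langle z_\tau,\chi_{U_\tau}\rangle|+C\eta.$$
Each $U_\tau$ lies in a query different from $I_\tau$. Let $T^\circ$ make that query and continue with $v_\tau$, multiplying its output by $\chi_{U_\tau}(x_t)\operatorname{sign}\langle z_\tau,\chi_{U_\tau}\rangle$. The conclusion follows from (11). □

### E.4 Step-4: Bound the Final Error

Put $\Gamma=H$ in case (a) and $\Gamma=C^j$ in case (b). We show that
$$\eta_{k+1}\le\Gamma C^{k+1}\eta_k\qquad(k\ge3).\tag{16}$$
Let $T$ be a test on $[s,s')$ with $k\ell<s'-s\le(k+1)\ell$. Write
$$uT\beta=uT\bar\beta+uT(\beta-\bar\beta).$$
Split $T$ at $s'-\ell$ using Lemma 4(i). Each resulting suffix $T''g$ is simple, so $|uT\bar\beta|\le C\eta_k$. The same argument applies to $\alpha Tw$, splitting at $s+\ell$.

It remains to bound $uTw$ for two residuals. Every policy is a mixture of deterministic policies, and outputs can be negated. So it suffices to give an upper bound for deterministic $T$. Lemma 6 applies at every $t\in[s+\ell,s'-\ell]$.

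In case (a), apply it at these steps in increasing order. The result is a bridge $T^\circ$ with $uTw\le uT^\circ w+CH\eta$.

In case (b), take $j$ consecutive windows of $n$ steps inside $[s+\ell,s+2\ell)$. Apply Lemma 6 to $T$ separately at each step of the first window. This gives $n$ deterministic tests, no two of which can produce the same transcript through that window. Indeed, at the earlier of their two modified steps, one follows the query of $T$ and the other does not.

Repeat the construction on each of these tests in the second window, and so on. Later changes leave the policy in earlier windows intact. We obtain $n^j$ tests $T'$ with disjoint sets of possible transcripts, each satisfying $uT'w\ge C^{-j}uTw-C\eta$. Their uniform mixture $T^\circ$ has $\pi_{T^\circ}\le n^{-j}$, so it is a bridge.

In both cases, $T^\circ w$ is a combination of cheap suffixes with total absolute coefficient at most $2S+1$. By (9), $|uT^\circ w|\le C\delta$. This proves (16).

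Now let $B=\lceil H/\ell\rceil$. Apply Lemma 4(ii) to an arbitrary test on $[1,H+1)$, with the empty prefix and suffix. The numbers $f\mathbf 1$, for $f\in F_{H+1}$, differ between the two models by at most $\zeta$. So the test's expected output differs by at most
$$C^{B+1}(\zeta+2\eta_B)\le\Lambda\delta .$$
By (16), we may take $\Lambda=e^{CH^{2/3}}$ in case (a), where $B\le H^{1/3}+1$. In case (b), $B\le32$, and we may take $\Lambda=C_1^{j+1}$ with $C_1$ depending only on $d$.

Set $\delta=\epsilon/(2H\Lambda)$. Using total reward divided by $H$ as the output, we see that every policy has values within $\epsilon/2$ in the two models. The returned policy is therefore $\epsilon$-optimal.

Since $\ln\Lambda\le CH$, the number of episodes in (8) is at most
$$CAH^6\,W\Lambda^2\,\epsilon^{-2}\ln^2(1/\epsilon).$$
In case (a), $W\Lambda^2\le A^He^{CH^{2/3}\ln H}$. In case (b), choose $n=\lceil2C_1^2\rceil$. Then $W\Lambda^2\le CH^2(AQ)^H2^{-j}$, and $j\ge H/(32n)-1$. Absorbing the powers of $H$ gives both bounds of Theorem 4. □
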